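# Stein's phenomenon for the event probabilities in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample proportions of a $K\times2$ table are admissible, which suggests that Stein's phenomenon is absent from binary data. We show that it is present in unsaturated logistic regression. We consider the mean squared error (MSE) of the fitted probabilities in a model with an intercept, a fixed number $d$ of coefficients, and bounded covariates with a limiting distribution. Suppose that the model is unsaturated and $d\ge3$. Then, for every sufficiently large sample size $n$, some estimator has a smaller exact MSE than the maximum likelihood estimator (MLE) at every value of the coefficients. Near a prespecified target, this estimator can be made to attain asymptotically the gain of any given minimax estimator of a Gaussian mean, such as the James–Stein estimator. We also find the smallest worst-case relative increase in MSE at which a fixed relative gain at the target can be bought. For positive gains below the Gaussian optimum, this price is eventually zero in unsaturated models and is $n^{-1-(d-2)2^{d-2}+o(1)}$ in saturated models. For gains above the optimum, and so for all gains when $d\le2$, it is bounded away from zero.

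**KEYWORDS:** admissibility, James–Stein estimator, logistic regression, relative risk, ridge regression, saturated model

## 1 | INTRODUCTION

In the Gaussian linear model with at least three coefficients, suitable shrinkage carries no risk. It removes a fixed fraction of the MSE near the shrinkage target and increases the MSE nowhere (James & Stein, 1961; Stein, 1956). The same idea is used routinely to estimate event probabilities by logistic regression (Copas, 1983), and one would like to know whether a comparable guarantee is available there.

Blagus and Goeman (2020) studied this question for one categorical predictor. They proved that a small enough ridge penalty improves on the MLE at each parameter value, whereas each fixed penalty is harmful at some parameter value. They left open what data-dependent shrinkage can achieve, and their method does not extend to continuous predictors.

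For their saturated model, uniform improvement is excluded by Johnson (1971), who proved that a vector of binomial proportions is admissible. Gutmann (1982) showed more generally that admissible procedures on finite sample spaces remain admissible when combined. Meeden et al. (1998) proved admissibility of the MLE in decomposable log-linear models.

Positive results have mostly concerned approximations to the risk. They include comparisons under local alternatives (Saleh, 2006), second-order comparisons in bioassay (Ghosh & Sinha, 1981), and limits in which the number of categories grows (Chen & Lei, 2025; Fienberg & Holland, 1973). Such comparisons do not decide whether the MLE is dominated at any sample size. Indeed, the James–Stein estimator wins the local comparison even in a saturated model, where domination is impossible.

In this paper we work with the exact MSE over the whole parameter space, for a fixed number of coefficients and large samples. The covariates may be categorical or continuous. We show that, in an unsaturated model with at least three coefficients, every gain attainable by a Gaussian minimax estimator is asymptotically attainable by estimators that dominate the MLE exactly. In a saturated model the same gain at the target has a positive price, and we determine its exponent. To our knowledge, both results are new.

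We first describe the model and its Gaussian limit. We then state the domination theorem, determine the price of shrinkage, and give examples. All proofs are in the Appendix.

## 2 | MODEL AND ASSUMPTIONS

Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with event probabilities

$$\pi_i=\pi_\beta(x_i),\qquad \pi_\beta(x)=\frac1{1+\exp(-x^T\beta)},\qquad \beta\in\mathbb R^d,$$

and put $w_\beta=\pi_\beta(1-\pi_\beta)$. The covariate vectors are nonrandom and may depend on $n$. An estimator is any function $\delta=(\delta_1,\dots,\delta_n)$ of the data. Its error is measured by

$$\mathrm{MSE}(\delta,\beta)=E_\beta\sum_{i=1}^n b_i(\delta_i-\pi_i)^2 .$$

The following conditions are in force in all results.

**Assumption 1.** The $x_i$ lie in a fixed compact set $\mathcal X\subset\{1\}\times\mathbb R^{d-1}$ that spans $\mathbb R^d$. Their empirical distribution $Q_n$ converges weakly to a distribution $Q$ with support $\mathcal X$.

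**Assumption 2.** The weights are $b_i=b_n(x_i)>0$, where $b_n$ converges uniformly on $\mathcal X$ to a positive continuous function $b$.

Let $K\le\infty$ be the number of points of $\mathcal X$. The model is *saturated* if $K=d$ and *unsaturated* if $K>d$. A saturated model is a $K\times2$ table whose category sizes $a_1,\dots,a_K$ are all of order $n$.

The weights $b_i=1$ give the excess squared prediction error. In a table, the weight $n/a_j$ in category $j$ gives $n$ times the MSE of Blagus and Goeman (2020).

The MLE $\hat\pi$ maximizes the likelihood over the closure of the model in $[0,1]^n$. It exists also for separated data and satisfies

$$\sum_{i=1}^n x_i(Y_i-\hat\pi_i)=0.\tag{1}$$

Fix a shrinkage target $\beta^\circ\in\mathbb R^d$, and define

$$u=\frac1n\sum_{i=1}^n x_i\{Y_i-\pi_{\beta^\circ}(x_i)\},\qquad m_n(\beta)=E_\beta u,\qquad p_r(\beta)=P_\beta(|u|\le r).$$

The Jacobian of $m_n$ is $I_n(\beta)=\int w_\beta\,xx^T\,dQ_n$. Write $m$ and $I$ for the corresponding quantities under $Q$. Then $m_n\to m$ locally uniformly, together with all derivatives.

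We can therefore fix $R>0$ such that, on the ball of radius $3R$ about zero, $m_n^{-1}$ exists for large $n$ and converges with all derivatives to $m^{-1}$. When $|u|\le3R$, the MLE of the coefficients is $\hat\beta=m_n^{-1}(u)$.

## 3 | SHRINKAGE IN THE GAUSSIAN LIMIT

Put

$$I_\circ=I(\beta^\circ),\qquad L=\int b\,w_{\beta^\circ}^2\,xx^T\,dQ,\qquad V=\operatorname{tr}(LI_\circ^{-1}).$$

At $\beta=\beta^\circ+\theta/\sqrt n$, the limiting problem is to estimate $\theta$ from $Z\sim N(\theta,I_\circ^{-1})$ under quadratic loss with matrix $L$. The estimator $Z$ has risk $V$. The delta method, with Hoeffding's inequality for the tails, gives $\mathrm{MSE}(\hat\pi,\beta^\circ+\theta/\sqrt n)\to V$ uniformly for bounded $\theta$.

The estimator $Z+g(Z)$ has risk $V+D(g,\theta)$, where

$$D(g,\theta)=E_\theta\{g(Z)^TLg(Z)+2g(Z)^TL(Z-\theta)\}.$$

We call a measurable $g$ a *minimax rule* if $D(g,\theta)\le0$ for all $\theta$. The largest relative gain that such rules offer at the target is

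$$\gamma^*=\sup\{-D(g,0)/V:\ g\text{ is a minimax rule}\}.$$

For $d\le2$, $Z$ is admissible, so $\gamma^*=0$ (Brown & Fox, 1974; Stein, 1956). For $d\ge3$, some rule has $D(g,\theta)<0$ for all $\theta$, so $\gamma^*>0$ (Berger, 1976).

Suppose that $b=1$ and that all slopes of $\beta^\circ$ are zero. Then $L$ is proportional to $I_\circ$, and the James–Stein rule

$$g(z)=-\frac{d-2}{z^TI_\circ z}\,z,\qquad d\ge3,\tag{2}$$

is minimax with risk $2V/d$ at $\theta=0$. Its positive-part version is the Gaussian limit of ridge regression with the penalty $\lambda\sum_i\{x_i^T(\beta-\beta^\circ)\}^2$ and a data-dependent $\lambda$. For a balanced table and $\beta^\circ=0$, this is the penalty behind Estimator 1 of Blagus and Goeman (2020).

## 4 | DOMINATION OF THE MLE IN UNSATURATED MODELS

**Theorem 1.** *Let $K>d\ge3$, and let $g$ be any minimax rule. There are estimators $\delta_n$ and an integer $n_0$ such that, for every $n\ge n_0$,*

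$$\mathrm{MSE}(\delta_n,\beta)<\mathrm{MSE}(\hat\pi,\beta)\qquad\text{for all }\beta\in\mathbb R^d.$$

*Moreover, uniformly for bounded $\theta$,*

$$\mathrm{MSE}(\delta_n,\beta^\circ+\theta/\sqrt n)\le V+D(g,\theta)+o(1).$$

Taking the rule (2) gives the following case.

**Corollary 1.** *Let $K>d\ge3$ and $b=1$, and let the slopes of $\beta^\circ$ be zero. For all large $n$, the MLE is dominated by an estimator whose MSE at $\beta^\circ$ is at most $2/d+o(1)$ times that of the MLE.*

**Remark 1.**

(a) The integer $n_0$ does not depend on $\beta$. The first inequality thus covers arbitrarily rare events, as well as coefficients for which separation is almost certain.

(b) Averaging the estimates over subjects with equal covariates, and truncating them to $[0,1]$, cannot increase the MSE. Both conclusions survive these operations.

Theorem 1 combines two facts. The first is that an unsaturated model contains a small reserve of risk that can be removed without any loss.

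**Proposition 1.** *Let $K>d\ge2$. There are $c>0$ and estimators $\delta_n$ such that, for all large $n$ and all $\beta$,*

$$\mathrm{MSE}(\delta_n,\beta)-\mathrm{MSE}(\hat\pi,\beta)\le-c\,n^{-1}p_R(\beta).$$

The reserve comes from curvature. Moving an estimate orthogonally off a curved model gives a second-order gain, an idea used for predictive distributions by Komaki (1996). We show that the required curvature is present in every unsaturated design, and we turn the local gain into an exact inequality for all $\beta$. This last step uses a Markov chain on the sample space, in the spirit of Brown (1971) and Johnstone (1984).

The second fact is that, when $d\ge3$, shrinkage can be switched off away from the target at a cost of smaller order than this reserve.

**Proposition 2.** *Let $K\ge d\ge3$, let $g$ be a minimax rule, and fix $2<\kappa<d$ and $0<\alpha<1$. There are $C<\infty$ and estimators $\delta_n$ such that, for all large $n$,*

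$$\mathrm{MSE}(\delta_n,\beta)-\mathrm{MSE}(\hat\pi,\beta)\le Cn^{-\kappa/2}p_R(\beta)\qquad\text{for all }\beta.$$

*At $\beta=\beta^\circ+\theta/\sqrt n$ with $|\theta|\le1/\alpha$, the same difference is at most $D(g,\theta)+\alpha$.*

## 5 | THE PRICE OF SHRINKAGE

The minimax theorem of Blagus and Goeman (2020) compares fixed penalties by their largest MSE relative to the MLE. We apply that criterion to all estimators, subject to doing well at one point; compare Hodges and Lehmann (1952) and Bickel (1983).

For $0<\gamma<1$, define the *price* $\varepsilon_n(\gamma)$ as the infimum of the $\varepsilon\ge0$ for which some estimator satisfies

$$\mathrm{MSE}(\delta,\beta)\le(1+\varepsilon)\,\mathrm{MSE}(\hat\pi,\beta)\ \text{ for all }\beta,\qquad \mathrm{MSE}(\delta,\beta^\circ)\le(1-\gamma)\,\mathrm{MSE}(\hat\pi,\beta^\circ).\tag{3}$$

**Theorem 2.** *Fix $0<\gamma<1$.*

*(i) If $\gamma>\gamma^*$, and in particular if $d\le2$, then $\liminf_n\varepsilon_n(\gamma)>0$.*

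*(ii) If $\gamma<\gamma^*$ and $K=d$, then*

$$\varepsilon_n(\gamma)=n^{-1-(d-2)2^{d-2}+o(1)}.$$

*(iii) If $\gamma<\gamma^*$ and $K>d$, then (3) can be met with $\varepsilon=0$ for all large $n$.*

A saturated model has no free reserve. Case (ii) rests on the fact that a very small tolerance $\varepsilon$ creates a much larger one.

**Proposition 3.** *Let $K=d\ge2$. There is $c>0$ such that, for all large $n$ and every $\varepsilon>0$, some estimator satisfies*

$$\mathrm{MSE}(\delta,\beta)\le(1+\varepsilon)\,\mathrm{MSE}(\hat\pi,\beta)-c\,n^{-1}(n\varepsilon)^{2^{1-d}}p_R(\beta)\qquad\text{for all }\beta.$$

This estimator shrinks each proportion toward $1/2$, by an amount determined by the other categories. Call a category *mixed* if it contains both events and nonevents. The squared bias incurred on tables with $l$ mixed categories is paid for by a variance reduction that is linear in the shrinkage used with $l-1$ of them. Each further mixed category therefore permits one more square root. Exponents of this kind are familiar from error bounds in semidefinite programming (Sturm, 2000).

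No other estimator improves on the resulting exponent.

**Proposition 4.** *Let $K=d\ge3$ and $0<\gamma<1$. There is $c>0$ such that, for all large $n$,*

$$\varepsilon_n(\gamma)\ge c\,n^{-1-(d-2)2^{d-2}}(\log n)^{-d2^{d-1}}.$$

## 6 | EXAMPLES

Take $b=1$ and $\beta^\circ=0$. Table 1 lists consequences of Theorem 2 and the rule (2).

**TABLE 1** Price of a relative gain $\gamma>0$ at the target, for large $n$

| Model | $K$ | $d$ | Gain | Price |
|---|---|---|---|---|
| Dose–response line, three doses | 3 | 2 | any | bounded away from 0 |
| One factor, three levels | 3 | 3 | $\gamma<1/3$ | $n^{-3+o(1)}$ |
| Two binary factors, main effects | 4 | 3 | $\gamma<1/3$ | 0 |
| Two binary factors with interaction | 4 | 4 | $\gamma<1/2$ | $n^{-9+o(1)}$ |
| One factor, ten levels | 10 | 10 | $\gamma<4/5$ | $n^{-2049+o(1)}$ |
| Nine bounded continuous predictors | $\infty$ | 10 | $\gamma<4/5$ | 0 |

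Consider also two unrelated dose–response experiments of comparable size, each with three doses. In either experiment alone, an estimator that dominates the MLE has a vanishing relative gain at the target. Together they form an unsaturated model with $d=4$, so a dominating estimator can asymptotically halve the total MSE there. This does not contradict Gutmann (1982), because by Proposition 1 the two separate MLEs are inadmissible for large $n$.

## 7 | CONCLUSIONS

Under our assumptions, two features of a logistic model decide whether a fixed relative gain can be had without loss in large samples. The model must have at least three coefficients, and it must be unsaturated. The $K\times2$ table is thus the exceptional case. Even there, when $K\ge3$, the unavoidable loss is a high power of $1/n$. The asymmetry between gain and loss that Blagus and Goeman (2020) observed for particular ridge estimators is therefore not forced on all estimators in large samples.

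The results have several limits. The number of coefficients is fixed, the error is measured at the observed covariates, and we give no numerical bound on $n_0$. The first-order gain is established in $n^{-1/2}$-neighborhoods of a prespecified target, intercept included. Finally, our estimators add corrections to the fitted probabilities and need not be of logistic form. We do not claim that ridge regression tuned by cross-validation dominates the MLE.

## APPENDIX: PROOFS

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\beta$, or the data.

Write an estimator as $\delta_i=\hat\pi_i+k_i/b_i$, and call $k$ a *correction*. The MSE of $\delta$ minus that of the MLE is

$$\Delta(k,\beta)=2\Lambda(k,\beta)+E\sum_i k_i^2/b_i,\qquad \Lambda(k,\beta)=E\sum_i k_i(\hat\pi_i-\pi_i).\tag{A1}$$

The function $\Delta$ is convex in $k$. We use two Bernoulli versions of the identity of Stein (1981). If $k_i=x_i^Th(Y)$ for a vector function $h$, then (1) gives

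$$\Lambda(k,\beta)=E\sum_i k_i(Y_i-\pi_i)=E\sum_i w_\beta(x_i)\big(k_i|_{Y_i=1}-k_i|_{Y_i=0}\big).\tag{A2}$$

If instead $k_i$ does not depend on $Y_i$, for each $i$, then

$$\Lambda(k,\beta)=E\sum_i k_i(\hat\pi_i-Y_i).\tag{A3}$$

**Lemma 1.** *For every sufficiently small $\rho>0$, there is $r\in(0,R/2]$ with the following properties.*

*(a) If $|\beta-\beta^\circ|\le\rho$, then $|m_n(\beta)|\le R/2$ and $p_R(\beta)\ge1/2$.*

*(b) If $|\beta-\beta^\circ|>\rho$, then $p_r(\beta)\le e^{-cn}p_R(\beta)$.*

*Proof.* Part (a) follows from the uniform Lipschitz continuity of $m_n$ and Hoeffding's inequality.

For (b), let $v=(\beta-\beta^\circ)/|\beta-\beta^\circ|$ and $\beta'=\beta^\circ+\rho v$. The matrices $I_n$ are uniformly positive definite near $\beta^\circ$. We can therefore choose $r\le R/2$, independently of $v$ and $n$, with $v^Tm_n(\beta')\ge3r$. Put

$$A=\{|u|\le r\},\qquad B=\{|u-m_n(\beta')|\le r\}\subset\{|u|\le R\}.$$

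Then $v^Tu\le r$ on $A$ and $v^Tu\ge2r$ on $B$. The likelihood ratio of $\beta$ to $\beta'$ is an increasing function of $v^Tu$, so

$$\frac{P_\beta(A)}{P_\beta(B)}\le\frac{P_{\beta'}(A)}{P_{\beta'}(B)}\le\frac{1-P_{\beta'}(B)}{P_{\beta'}(B)}\le e^{-cn}$$

by Hoeffding's inequality. □

Call $\beta$ *near* in case (a) and *distant* in case (b). If a correction has uniformly bounded entries and vanishes for $|u|>r$, then

$$|\Lambda(k,\beta)|+|\Delta(k,\beta)|\le Cne^{-cn}p_R(\beta)\qquad\text{for distant }\beta.\tag{A4}$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 for $|u|\le r/2$, and equal to 0 for $|u|\ge r$.

The next lemma provides the curvature. A function on $\mathcal X$ is called linear if it has the form $x^Tv$.

**Lemma 2.** *Let $K>d$. For a dense set of $\beta$, the function*

$$H_\beta(x)=\{1-2\pi_\beta(x)\}\,x^TI(\beta)^{-1}x$$

*is not linear on $\mathcal X$.*

*Proof.* Linearity means that $\sum_jc_jH_\beta(z_j)=0$ for every finite relation $\sum_jc_jz_j=0$ among points of $\mathcal X$. These sums are analytic in $\beta$. If the lemma fails, $H_\beta$ is therefore linear for every $\beta$. We derive a contradiction in three steps.

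*Step 1: $\mathcal X$ is finite.* Choose a basis $z_1,\dots,z_d\in\mathcal X$, with dual basis $v_1,\dots,v_d$. Fix $j$, write $\xi=x^Tv_j$, and take $\beta=2\tau v_j$ with $\tau>0$. Then

$$H_\beta(x)=-\tanh(\tau\xi)\,x^TI(\beta)^{-1}x.$$

This vanishes at $z_l$ for $l\ne j$ and not at $z_j$. Being linear, it is a nonzero multiple of $\xi$.

On $\{x\in\mathcal X:\xi\neq0\}$, all the functions $\tau\xi\coth(\tau\xi)$ thus belong to the finite-dimensional space of quadratic forms in $x$. So do their Taylor coefficients in $\tau$, which include nonzero multiples of all the powers $\xi^{2l}$. Hence $\xi$ takes finitely many values. This holds for each $j$, so $\mathcal X$ is finite.

*Step 2: a rational identity.* Since the model has an intercept $\beta_1$, each sum $\sum_jc_jH_\beta(z_j)$ is now a rational function of $e^{\beta_1}$. It therefore still vanishes when every $e^{x^T\beta}$ is replaced by $-e^{x^T\beta}$. With $t=x^T\beta\neq0$, this replaces $1-2\pi_\beta$ and $w_\beta$ by

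$$\frac{1+e^t}{1-e^t}\sim-\frac2t\qquad\text{and}\qquad-\frac{e^t}{(1-e^t)^2}\sim-\frac1{t^2}\qquad(t\to0).$$

The matrix replacing $I(\beta)$ is negative definite, hence invertible. Let $v$ satisfy $x^Tv\ne0$ on $\mathcal X$. Put $\beta=\tau v$, divide by $2\tau$, and let $\tau\to0$. We find that

$$\frac{x^TA(v)^{-1}x}{x^Tv},\qquad\text{where }A(v)=\sum_{z\in\mathcal X}Q\{z\}\frac{zz^T}{(z^Tv)^2},\tag{A5}$$

is linear on $\mathcal X$.

*Step 3: reduction to the plane.* Use $z_1,\dots,z_d$ as the coordinate basis, and take another point $z_0\in\mathcal X$. Distinct points of $\mathcal X$ are not proportional, so $z_0$ has at least two nonzero coordinates, say the first two. Let $\bar x\in\mathbb R^2$ consist of the first two coordinates of $x$.

Choose $\bar v$ with $\bar x^T\bar v\ne0$ whenever $x\in\mathcal X$ and $\bar x\ne0$. Choose $v'$ with $x^Tv'\ne0$ on $\mathcal X$. Put $v=(\bar v,0)+\tau v'$ and let $\tau\to0$.

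The points with $\bar x=0$ contribute $\tau^{-2}$ times a positive definite matrix to the block of $A(v)$ belonging to the last $d-2$ coordinates. By block inversion, the leading $2\times2$ block of $A(v)^{-1}$ tends to $\bar A^{-1}$, where

$$\bar A=\sum_{\bar z\ne0}Q\{z\}\frac{\bar z\bar z^T}{(\bar z^T\bar v)^2}$$

is positive definite. The other blocks are $O(\tau^2)$.

Thus (A5) tends to zero if $\bar x=0$, and to $\bar x^T\bar A^{-1}\bar x/(\bar x^T\bar v)$ otherwise. The limit is linear and vanishes at $z_3,\dots,z_d$, so it equals $\bar x^Th$ for some $h\in\mathbb R^2$. Consequently, the three points $y_j=\bar z_j/(\bar z_j^T\bar v)$, $j=0,1,2$, satisfy

$$y^T\bar A^{-1}y-y^Th=0.$$

They are distinct and lie on the line $y^T\bar v=1$. A strictly convex function cannot vanish at three points of a line. □

*Proof of Proposition 1.* Fix $\rho$ and $r$ as in Lemma 1. We construct two corrections and combine them.

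*Step 1: a local gain.* Let $H_\beta^\perp$ be the residual of $H_\beta$ after projection on the linear functions in $L^2(w_\beta\,dQ)$. Put

$$\sigma(\beta)=\int(H_\beta^\perp)^2w_\beta\,dQ.$$

This function is continuous, and it is positive on a dense set by Lemma 2. Define

$$k_i'=\zeta(x_i,u),\qquad \zeta(x,u)=\chi(u)H^\perp_{m^{-1}(u)}(x),$$

with $\zeta=0$ for $|u|>r$.

Let $P_n(x,u)=\pi_{m_n^{-1}(u)}(x)$, with limit $P(x,u)$. For near $\beta$, the function

$$u\mapsto\zeta(x,u)\{P_n(x,u)-\pi_\beta(x)\}$$

has uniformly bounded third derivatives and vanishes at $m_n(\beta)$. Moreover, $u$ has covariance $I_n(\beta)/n$, and $E|u-m_n(\beta)|^3=O(n^{-3/2})$. Taylor's theorem gives, uniformly for near $\beta$,

$$\Lambda(k',\beta)=\int\Big\{\nabla\zeta^TI\,\nabla P+\tfrac12\zeta\operatorname{tr}(I\nabla^2P)\Big\}dQ+o(1).$$

Here $I=I(\beta)$, derivatives are taken in $u$, and all terms are evaluated at $m(\beta)$. By the chain rule,

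$$\nabla P=w_\beta I^{-1}x,\qquad \operatorname{tr}(I\nabla^2P)=w_\beta\,(H_\beta+\text{a linear function}).$$

Hence $\int\zeta\,\nabla P\,dQ=0$ identically in $u$. Differentiating this identity gives

$$\int\nabla\zeta^TI\,\nabla P\,dQ=-\int\zeta\operatorname{tr}(I\nabla^2P)\,dQ.$$

It follows that, uniformly for near $\beta$,

$$\Lambda(k',\beta)=-\tfrac12\chi(m(\beta))\,\sigma(\beta)+o(1).\tag{A6}$$

Choose $u_1$ with $|u_1|<r/4$, and $0<r_1<r/8$, such that $\frac12\chi(m(\beta))\sigma(\beta)\ge c_1>0$ whenever $|m(\beta)-u_1|\le2r_1$.

*Step 2: spreading the gain.* We use Hopf's barrier function from the theory of elliptic equations,

$$\ell(u)=e^{-T|u-u_1|^2}-e^{-4TR^2},\qquad \Psi=(\ell_+)^2,$$

where $\ell_+=\max(\ell,0)$ and the constant $T$ is chosen below. Put

$$k_i''=-n\big\{\Psi(u)|_{Y_i=1}-\Psi(u)|_{Y_i=0}\big\}.$$

This does not depend on $Y_i$. Let $u^{(i)}$ be the value of $u$ after $Y_i$ is flipped, and let $e_i=|Y_i-\hat\pi_i|$. By (A3), $\Lambda(k'',\beta)=EU$ for every $\beta$, where

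$$U=-n\sum_ie_i\{\Psi(u^{(i)})-\Psi(u)\}.$$

Convexity of $t\mapsto(t_+)^2$ gives

$$\Psi(u^{(i)})-\Psi(u)=2\ell_+(u)\{\ell(u^{(i)})-\ell(u)\}+B_i,\qquad0\le B_i\le Cn^{-2}.$$

Put $M=\ell_+(u)+n\sum_iB_i$. Then $M\ge c$ when $|u|\le R$, and the last display implies

$$n^{-1}\sum_i(k_i'')^2\le CM.\tag{A7}$$

If $|u|>3R$, then $U=M=0$. If $|u|\le3R$, then $\hat\beta$ is bounded, so $e_i\ge c$ for all $i$. The eigenvalues of $W=n^{-1}\sum_ie_ix_ix_i^T$ then lie between two positive constants.

Equation (1) says that $\sum_ie_i(u^{(i)}-u)=0$. The linear term in the following Taylor expansion therefore vanishes:

$$n\sum_ie_i\{\ell(u^{(i)})-\ell(u)\}=e^{-T|u-u_1|^2}\big\{2T^2(u-u_1)^TW(u-u_1)-T\operatorname{tr}W\big\}+O(n^{-1}).$$

For a large fixed $T$, this exceeds a positive constant whenever $|u-u_1|\ge r_1$ and $|u|\le3R$. It is bounded when $|u-u_1|<r_1$. Hence, for every possible data set,

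$$U\le-c_2M+C_2\,1\{|u-u_1|<r_1\}.\tag{A8}$$

*Step 3: combination.* Let $\tilde k=k'+(c_1/C_2)k''$ and $c_3=c_1c_2/C_2$. By (A8),

$$\Lambda(\tilde k,\beta)\le\big[\Lambda(k',\beta)+c_1P_\beta(|u-u_1|<r_1)\big]-c_3EM.$$

We bound the bracket in three cases.

- If $\beta$ is near and $|m(\beta)-u_1|\le2r_1$, it is at most $o(1)$ by (A6) and the choice of $c_1$.
- If $\beta$ is near and $|m(\beta)-u_1|>2r_1$, the probability tends to zero uniformly. The bracket is again at most $o(1)$ by (A6).
- If $\beta$ is distant, it is at most $Cne^{-cn}p_R(\beta)$ by (A4) and Lemma 1(b).

We have $EM\ge cp_R(\beta)$, and $p_R(\beta)\ge1/2$ for near $\beta$. Therefore $\Lambda(\tilde k,\beta)\le-\frac12c_3EM$ for all $\beta$.

The bound (A7) also holds for $\tilde k$, because $k'$ is bounded and is supported where $M\ge c$. By (A1),

$$\Delta(\tau\tilde k/n,\beta)\le n^{-1}(-c_3\tau+C\tau^2)\,EM.$$

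A small fixed $\tau>0$ completes the proof. □

The next lemma truncates a minimax rule by means of the classical logarithmic cutoff.

**Lemma 3.** *Let $g$ be a minimax rule and $\iota>0$. There is a smooth, compactly supported $\tilde g$ such that*

$$D(\tilde g,\theta)\le\frac{\iota}{1+|\theta|^2}\ \text{ for all }\theta,\qquad D(\tilde g,\theta)\le D(g,\theta)+\iota\ \text{ for }|\theta|\le1/\iota.$$

*Proof.* Write $\|v\|^2=v^TLv$ and $\xi=Z-\theta$. Minimaxity and the triangle inequality give $E_\theta\|g(Z)\|^2\le4V$ for all $\theta$. Multiplying the Gaussian density by $e^{v^T\xi}$ gives a constant multiple of the density at another value of $\theta$. It follows that

$$\sup_\theta E_\theta\{\|g(Z)\|^2(1+|\xi|)^4\}<\infty.\tag{A9}$$

For $0<\tau<1$ and $T>0$, set

$$\varphi(z)=\{1-T^{-1}\log(1+|z|)\}_+,\qquad\psi=(1-\tau)\varphi^2.$$

The quantity $\omega=|\varphi(Z)-\varphi(\theta)|$ satisfies $\omega\le T^{-1}(1+|\xi|)^2/(1+|\theta|)$. Since $\varphi(Z)^4\le(1+\tau)\varphi(\theta)^2+(1+1/\tau)\omega^2$, we have

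$$\psi(Z)^2-\psi(\theta)\le-(1-\tau)\tau^2\varphi(\theta)^2+2\omega^2/\tau.$$

Also, $|\psi(Z)-\psi(\theta)|\le(1-\tau)\{2\varphi(\theta)\omega+\omega^2\}$. Completing the square in $\varphi(\theta)\|g\|$ gives

$$\{\psi(Z)^2-\psi(\theta)\}\|g\|^2+2\{\psi(Z)-\psi(\theta)\}g^TL\xi\le C\tau^{-2}\omega^2(\|g\|^2+\|\xi\|^2).$$

Taking expectations and using (A9), we obtain

$$D(\psi g,\theta)\le\psi(\theta)D(g,\theta)+\frac{C}{\tau^2T^2(1+|\theta|^2)},$$

with $C$ independent of $\tau$ and $T$. Since $-V\le D(g,\theta)\le0$, both claims hold for $\psi g$, with half the stated errors, if we take first $\tau$ small and then $T$ large.

The function $\psi g$ is square integrable and compactly supported. Approximate it in $L^2(\mathbb R^d)$ by smooth functions supported in a fixed ball. This changes $D$ by at most an arbitrarily small multiple of $e^{-c|\theta|^2}$. □

*Proof of Proposition 2.* Write $\theta=\sqrt n(\beta-\beta^\circ)$ and $s=\sqrt n\,I_\circ^{-1}u$. Along convergent sequences of $\theta$, the statistic $s$ converges in law to the corresponding $Z$.

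*Step 1: shrinkage with a light tail.* For $0<\eta\le1$, put

$$f(s)=\big\{1+|s|^2+\eta(1+|s|^2)^{\kappa/2}\big\}^{-1},\qquad J(s)=f(s)\,s.$$

Direct differentiation gives, uniformly in $\eta$,

$$\operatorname{div}J\ge(d-\kappa)f,\qquad |J|^2+|\nabla J|+|\nabla^2J|\le Cf.$$

In addition, $f$ changes by at most a constant factor over distances of at most 1. Define

$$k_i'=-c_1n^{-1/2}\chi(u)\,x_i^TJ(s).$$

By (A1) and (A2), $\Delta(k',\beta)=EU$, where

$$U=\sum_i(k_i')^2/b_i+2\sum_iw_\beta(x_i)\big(k_i'|_{Y_i=1}-k_i'|_{Y_i=0}\big).$$

Changing $Y_i$ from 0 to 1 adds $n^{-1/2}I_\circ^{-1}x_i$ to $s$. For $|u|\le r/4$, the cutoff equals 1 before and after this change, so

$$U\le Cc_1^2f(s)-2c_1\operatorname{tr}\{\nabla J(s)\,I_\circ^{-1}I_n(\beta)\}+Cc_1n^{-1/2}f(s).$$

Choose $c_1$ and the radius $\rho$ of Lemma 1 small, independently of $\eta$. For near $\beta$, the matrix $I_\circ^{-1}I_n(\beta)$ is then close enough to the identity that $U\le-c_1(d-\kappa)f(s)$.

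For $|u|>r/4$, both $f(s)$ and $|U|$ are at most $C_\eta n^{-\kappa/2}$. This includes the contribution of the cutoff: its derivative in $s$ is $O(n^{-1/2})$, and it multiplies $|J|\le C\sqrt n\,f$.

Finally, $E|s|^2\le C(1+|\theta|^2)$, so Markov's inequality gives $Ef(s)\ge cf(\theta)$ uniformly in $\eta$. Thus, for near $\beta$,

$$\Delta(k',\beta)\le-c_0f(\theta)+C_\eta n^{-\kappa/2},\tag{A10}$$

where $c_0>0$ does not depend on $\eta$.

*Step 2: the given rule.* Put $\tau=\alpha/(4V+1)$ and $\iota=\min(\alpha,\tau c_0)/4$. Take $\tilde g$ from Lemma 3, and define

$$k_i''=n^{-1/2}b_i\,w_{\beta^\circ}(x_i)\,x_i^T\tilde g(s).$$

When $s$ lies in the support of $\tilde g$, we have $\sqrt n(\hat\beta-\beta^\circ)=s+o(1)$ uniformly. A first-order expansion of $\hat\pi_i-\pi_i$ in (A1) and the central limit theorem give

$$\Delta(k'',\beta)=D(\tilde g,\theta)+o(1),\qquad\text{uniformly for bounded }\theta.\tag{A11}$$

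For near $\beta$, $|Es|\ge c|\theta|$. Hoeffding's inequality then yields

$$\Delta(k'',\beta)\le C(1+|\theta|)\,P_\beta(s\in\operatorname{supp}\tilde g)\le Ce^{-c|\theta|^2}.$$

Since $f(\theta)\ge\frac12(1+|\theta|^2)^{-\kappa/2}$, there is $\Theta$, independent of $\eta$, such that the last bound is at most $4\iota f(\theta)$ for $|\theta|>\Theta$.

Now fix $\eta$ so small that $f(\theta)\ge\frac12(1+|\theta|^2)^{-1}$ for $|\theta|\le\Theta$. By (A11) and Lemma 3, the bound $\Delta(k'',\beta)\le4\iota f(\theta)$ then holds for all near $\beta$.

*Step 3: combination.* Let $k=\tau k'+(1-\tau)k''$. Convexity, (A10), and $4\iota\le\tau c_0$ give, for near $\beta$,

$$\Delta(k,\beta)\le Cn^{-\kappa/2}\le2Cn^{-\kappa/2}p_R(\beta).$$

For distant $\beta$, the required bound follows from (A4). For $|\theta|\le1/\alpha$, (A10), (A11), and Lemma 3 give

$$\Delta(k,\beta)\le(1-\tau)\{D(g,\theta)+\iota\}+o(1)\le D(g,\theta)+\tau V+\iota+o(1)\le D(g,\theta)+\alpha.\qquad\square$$

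*Proof of Theorem 1.* Fix $0<\alpha<1$ and take $\kappa=5/2$. Average the estimators of Propositions 1 and 2 with weights $\alpha$ and $1-\alpha$. By convexity, the difference in MSE from the MLE is at most

$$\big(Cn^{-5/4}-\alpha cn^{-1}\big)\,p_R(\beta).$$

The event $\{|u|\le R\}$ is nonempty, so $p_R(\beta)>0$ for every $\beta$. The difference is therefore negative for all $\beta$ once $n\ge n(\alpha)$.

For $|\theta|\le1/\alpha$, the difference is at most $(1-\alpha)\{D(g,\theta)+\alpha\}\le D(g,\theta)+\alpha(V+1)$. It remains to let $\alpha=\alpha_n$ tend to zero so slowly that $n\ge n(\alpha_n)$. □

In the next two proofs, the model is saturated and $j=1,\dots,d$ indexes categories. Category $j$ has size $a_j$, event count $y_j$, weight $b_j$, probability $\pi_j$, and MLE $\hat\pi_j=y_j/a_j$. The MSE of the MLE is $\sum_jb_j\pi_j(1-\pi_j)$.

*Proof of Proposition 3.* Put $t=n\varepsilon$ and $v_j=\hat\pi_j(1-\hat\pi_j)$. Let $S_l$ be the elementary symmetric polynomial of degree $l$ in $v_1,\dots,v_d$, and let $S_l^{-j}$ be the same polynomial with $v_j$ omitted. Give every subject in category $j$ the correction

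$$-\frac{\lambda_j}{a_j}\Big(\hat\pi_j-\frac12\Big),\qquad \lambda_j=\tau\sum_{l=1}^{d-1}t^{2^{-l}}S_l^{-j}.$$

The variable $\lambda_j$ is independent of $y_j$, and $\operatorname{var}(\hat\pi_j)=Ev_j/(a_j-1)\ge Ev_j/n$. Hence (A1) gives

$$n\Delta\le E\Big(C\sum_j\lambda_j^2-2\sum_j\lambda_jv_j\Big).$$

The $S_l$ are bounded, and $\sum_jv_jS_l^{-j}=(l+1)S_{l+1}$. Therefore

$$n\Delta\le C\tau^2\sum_{l=1}^{d-1}t^{2^{1-l}}ES_l-2\tau\sum_{l=2}^{d}t^{2^{1-l}}ES_l.$$

Choose $\tau>0$ small, independently of $n$ and $\varepsilon$. The terms with $2\le l\le d-1$ then have a nonpositive sum. The term with $l=1$ is at most $t\,\mathrm{MSE}(\hat\pi,\beta)$, because $ES_1\le C\,\mathrm{MSE}(\hat\pi,\beta)$. Finally, $S_d\ge c$ when $|u|\le R$, so $ES_d\ge cp_R(\beta)$. □

*Proof of Proposition 4.* The proof is a quantitative form of the stepwise Bayes argument for admissibility (cf. Johnson, 1971).

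Let $\delta$ satisfy (3). We may assume $n\varepsilon\le1$, since otherwise the bound holds already. After averaging and truncation, $\delta$ is constant within categories and takes values in $[0,1]$. Put $h_j=\delta_j-\hat\pi_j$. By continuity, the first inequality in (3) holds for all $(\pi_1,\dots,\pi_d)\in[0,1]^d$.

*Step 1: a prior for one category.* Consider a category of size $a$. Let $\xi_l\in(0,1)$ and $\omega_l>0$ be the nodes and weights of the $a$-point Gauss–Legendre rule on $[0,1]$. This rule is symmetric and is exact up to degree $2a-1$.

The nodes are the zeros of the shifted Legendre polynomial $P$ with $P(0)=1$. On $[0,1]$, it satisfies $|P|\le1$ and $|P'|\le a(a+1)$. Hence

$$N:=\sum_l\frac{\omega_l}{\xi_l(1-\xi_l)}=2\sum_l\frac{\omega_l}{\xi_l}=2\int_0^1\frac{1-P(t)}t\,dt$$

lies between 4 and $C\log a$.

Give $\xi_l$ the prior mass $\omega_l/\{N\xi_l(1-\xi_l)\}$. By exactness of the rule, for $0<y<a$,

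$$\Pr(y)=\frac{a}{Ny(a-y)},\qquad E(\pi\mid y)=\frac ya.\tag{A12}$$

In particular, the category is mixed with probability at least $c$. For the extreme counts,

$$E[\pi\,1\{y=0\}]=E[(1-\pi)1\{y=a\}]=\frac1{Na}.\tag{A13}$$

*Step 2: induction over faces.* A face $F$ specifies a set of free categories and fixes each other count at $0$ or $a_j$. Let $\nu_F$ be the law under which the free counts are independent, with probabilities proportional to $1/\{y(a_j-y)\}$ for $0<y<a_j$. Define

$$A_l=\max\big\{n\,(E_{\nu_F}|h|^2)^{1/2}:\ F\text{ has at most }l\text{ free categories}\big\}.$$

The MLE has zero MSE at the vertices of the cube, so $A_0=0$.

Take a face with at most $l$ free categories, where $l\geq1$. Put independent priors from Step 1 on the free categories, and set each other $\pi_j$ to the corresponding value 0 or 1. Integrating (3) gives

$$\sum_ja_jb_j\,E\{h_j^2+2h_j(\hat\pi_j-\pi_j)\}\le C\varepsilon.$$

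The quadratic terms sum to at least $cnE_{\nu_F}|h|^2$, because all free categories are mixed with probability at least $c$.

The $j$th cross term vanishes if $j$ is not free. If $j$ is free, (A12) shows that only $y_j\in\{0,a_j\}$ contributes. Given either value, the law of the table is a mixture of laws $\nu_{F'}$ with at most $l-1$ free categories. By (A13) and the Cauchy–Schwarz inequality,

$$|E\,h_j(\hat\pi_j-\pi_j)|\le Cn^{-2}A_{l-1}.$$

It follows that $A_l^2\le C(A_{l-1}+n\varepsilon)$. By induction,

$$A_d^2\le C(n\varepsilon)^{2^{1-d}}.\tag{A14}$$

*Step 3: comparison with the target.* The second inequality in (3) and Minkowski's inequality give $nE_{\beta^\circ}|h|^2\ge c$.

Under $\beta^\circ$, the tables with an extreme count have exponentially small total probability, and every single table has probability at most $Cn^{-d/2}$. For the face with all categories free, $\nu_F$ gives each table without extreme counts a mass of at least $c(n\log n)^{-d}$. Thus

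$$c\le nE_{\beta^\circ}|h|^2\le Cn^{d/2-1}(\log n)^dA_d^2+o(1).$$

Together with (A14), this gives $(n\varepsilon)^{2^{1-d}}\ge cn^{1-d/2}(\log n)^{-d}$, which is the claim. □

*Proof of Theorem 2.*

*Case (i).* Suppose that, along a subsequence, estimators $\delta_n$ satisfy (3) with $\varepsilon\to0$. Let $\hat\theta_n$ be the coefficient vector in the least squares regression, with weights $b_i$, of $\delta_{n,i}-\pi_{\beta^\circ}(x_i)$ on $n^{-1/2}w_{\beta^\circ}(x_i)x_i$. The Gram matrix of this regression tends to $L$.

At $\beta=\beta^\circ+\theta/\sqrt n$,

$$\pi_i=\pi_{\beta^\circ}(x_i)+n^{-1/2}w_{\beta^\circ}(x_i)x_i^T\theta+O(n^{-1}).$$

Since projection does not increase distances,

$$\limsup_nE(\hat\theta_n-\theta)^TL(\hat\theta_n-\theta)\le V$$

for every $\theta$. At $\theta=0$, the bound improves to $(1-\gamma)V$.

The model is locally asymptotically normal. By tightness and Le Cam's third lemma, $\hat\theta_n$ converges in law under every $\theta$ along a further subsequence. By the asymptotic representation theorem, these limits are the laws of a single randomized estimator based on $Z\sim N(\theta,I_\circ^{-1})$ (van der Vaart, 1998, Theorems 9.3 and 9.4).

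Fatou's lemma passes the risk bounds to this estimator, and Jensen's inequality removes the randomization. We obtain a minimax rule with $-D(g,0)\ge\gamma V$, contradicting $\gamma>\gamma^*$.

In the remaining cases, $\gamma<\gamma^*$. Hence $d\ge3$, and we can choose a minimax rule with $D(g,0)<-\gamma V$.

*Case (ii).* The lower bound is Proposition 4. For the upper bound, fix $2<\kappa<d$, and choose $\alpha>0$ so small that

$$(1-\alpha)\{D(g,0)+\alpha\}<-\gamma V.$$

Average the estimators of Propositions 2 and 3 with weights $1-\alpha$ and $\alpha$. The difference in MSE from the MLE is at most

$$\varepsilon\,\mathrm{MSE}(\hat\pi,\beta)+\big\{Cn^{-\kappa/2}-\alpha cn^{-1}(n\varepsilon)^{2^{1-d}}\big\}\,p_R(\beta).$$

The expression in braces is nonpositive for $\varepsilon=C'n^{-1-(\kappa-2)2^{d-2}}$ with $C'$ large. This gives the first inequality in (3).

At $\beta^\circ$, the difference is at most $(1-\alpha)\{D(g,0)+\alpha\}+o(1)$. This gives the second inequality for large $n$. Since $\kappa$ may be taken arbitrarily close to $d$, the stated exponent follows.

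*Case (iii).* Apply Theorem 1 to $g$. □
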